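# When does stability in distribution yield potential outcomes?

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision-theoretic approach to causality replaces the stable unit-treatment value assumption, SUTVA, by a distributional version, SUTDA. We ask how much weaker this is for an experiment with $m$ treatments on $n$ individuals drawn from an exchangeable population of size $N$.

We show that SUTDA guarantees potential outcomes for the sample if and only if $N\ge m(n-1)+1$, and we determine what happens below this threshold. If the population is too small by $r\le (n-1)/2$ individuals, the worst-case total variation distance from every potential outcome model is exactly $1-(1-q_*^2)^r$, where $q_*$ is the smallest randomisation probability. The width of the transition therefore does not grow with the experiment. For two equally likely treatments we find the exact distance for all $N$ and $n$.

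We also treat covariates, and responses with a fixed number of values. For such responses the critical sampling fraction is still $1/m$, but beyond it the distance grows linearly.

## 1 Introduction

In his foundations for decision-theoretic (DT) causality, Dawid (2020, §§6.2, 11.1) introduces the *stable unit-treatment distribution assumption*, SUTDA. It requires that the joint distribution of the responses in any group of individuals depend only on the treatments given to that group. Unlike its potential outcome (PO) counterpart SUTVA (Rubin 1980), it does not suppose that an individual has a response to a treatment not received. Dawid notes that SUTVA implies SUTDA, and regards the weaker assumption as adequate for applications.

Here we study the converse. Suppose I accept SUTDA, and judge the subjects of an experiment exchangeable with the rest of a population. Am I then committed to predictions that could have come from a PO model? If not, how far can my predictions be from those of every such model?

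The answer depends on the sampling fraction. When it is small, individuals outside the experiment can supply the missing responses of those inside. This much follows from a lemma of Christandl and Toner (2009) in the foundations of physics. Our contribution is to show that their bound is sharp for every sample size and number of treatments, and to measure the failure beyond it.

For example, consider 1000 subjects, each allocated to one of two treatments by a fair coin. If the population has 1999 members, every exchangeable SUTDA model agrees on the sample with a PO model. If it has 1998, the distance can be $1/4$. If it has 1980, there is an exchangeable SUTDA model that is certain of an observable event to which every PO model gives probability below $0.005$.

### Plan of paper

Section 2 sets out the assumptions and a measure of the gap between them. In §3 we construct potential outcomes from the responses of other individuals. Section 4 describes a population that limits what any construction can achieve, and §5 combines the two arguments to give our main results. Covariates are introduced in §6, and responses with few values in §7. We compare our results with earlier work in §8 and note some remaining questions in §9. One longer proof is deferred to Appendix A.

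## 2 SUTDA and SUTVA

Write $[k]=\{1,\dots,k\}$. The population is $[N]$, the sample is $[n]$ and the treatments are $[m]$, where $N\ge n\ge2$ and $m\ge2$. Responses take values in a standard Borel space. A *model* gives a distribution $P_{\mathbf t}$ for $(Y_1,\dots,Y_N)$ under each hypothesised allocation $\mathbf t\in[m]^N$.

**Condition 1 (SUTDA).** For each $A\subseteq[N]$, the distribution of $(Y_i:i\in A)$ under $P_{\mathbf t}$ depends only on $(t_i:i\in A)$.

**Condition 2 (Exchangeability).** For each permutation $\sigma$ of $[N]$, if $(Y_i)\sim P_{(t_i)}$ then $(Y_{\sigma(i)})\sim P_{(t_{\sigma(i)})}$.

We call a model *stable* if it satisfies both conditions. Any $n$ distinct individuals, given treatments $\mathbf t=(t_1,\dots,t_n)$, then have the same response distribution, which we denote by $P^n_{\mathbf t}$. Condition 2 can be secured by design: numbering the individuals at random makes any SUTDA model stable, and $P^n$ then describes a simple random sample.

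**Definition 1 (Potential outcomes).** A *schedule* is an array of responses $(y_i(t):i\in[n],t\in[m])$. A *PO model* is a distribution $Q$ on schedules, and $Q_{\mathbf t}$ is the distribution it gives to $(y_1(t_1),\dots,y_n(t_n))$. The sample *admits potential outcomes* if there is a $Q$ with $Q_{\mathbf t}=P^n_{\mathbf t}$ for all $\mathbf t$.

Suppose the sample's treatments $T_1,\dots,T_n$ are assigned independently, with $\Pr(T_i=t)=q_t>0$. Put $q(\mathbf t)=\prod_iq_{t_i}$ and $q_*=\min_tq_t$.

**Definition 2 (Discrepancy).** The *discrepancy* of a stable model is
$$\delta(P)=\inf_Q\sum_{\mathbf t\in[m]^n}q(\mathbf t)\,\|P^n_{\mathbf t}-Q_{\mathbf t}\|,$$
where $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. We write $\Delta(N,n)$ for its supremum over all response spaces and stable models.

Thus $\delta(P)$ is the total variation distance between the distribution of the complete experimental data and the class of such distributions allowed by SUTVA.

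**Example 1.** Two people with headaches may each take aspirin or not. Each recovers with probability $1/2$. Their responses differ if both take aspirin, and agree otherwise. This model is stable, but no schedule meets all four requirements. Under fair randomisation, therefore, $\delta\ge1/4$. The model is the "box" of Popescu and Rohrlich (1994). □

**Remark 1.** Dawid's *pre-treatment exchangeability* asks for symmetry only when everyone is treated alike. That is too little for our purposes, however large the population. Take $m=2$ and divide the population into independent triples. A uniformly treated triple has three independent fair binary responses. Otherwise its responses are uniform subject to a parity constraint: their sum is odd under allocation $(1,1,2)$, and even under the other mixed allocations.

Any two responses are independent, so SUTDA holds, as does pre-treatment exchangeability. But the allocations $(1,1,2)$, $(2,2,1)$, $(1,2,1)$, $(2,1,2)$ use each entry of a schedule twice, while their parities have an odd total. So a triple admits no potential outcomes. The example also shows that independence under mixed allocations, asserted in Dawid (2020, §6.2), needs a further assumption. □

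## 3 Stand-ins

To build a schedule, we appoint for each cell $(i,t)\in[n]\times[m]$ a *stand-in* $\ell(i,t)\in[N]$. We also fix a reference allocation $\tau\in[m]^N$. The cell is *regular* if $\tau_{\ell(i,t)}=t$, and *irregular* otherwise.

**Lemma 1.** *For every stable model there is a PO model $Q$ such that $Q_{\mathbf t}=P^n_{\mathbf t}$ whenever the cells $(i,t_i)$, $i\in[n]$, have distinct stand-ins and at most one of them is irregular.*

**Proof.** Draw $Y\sim P_\tau$, and put $y_i(t)=Y_{\ell(i,t)}$ in each regular cell.

For an irregular cell, let $a=\ell(i,t)$, and let $\tau'$ be $\tau$ with the treatment of $a$ changed to $t$. Draw $y_i(t)$ from the conditional distribution under $P_{\tau'}$ of $Y_a$ given the other responses $Y_{-a}$. Do this independently, given $Y$, for all irregular cells.

By SUTDA, $Y_{-a}$ has the same distribution under $\tau$ and $\tau'$. So replacing $Y_a$ by $y_i(t)$ produces a vector with distribution $P_{\tau'}$. For an allocation as in the statement, the $y_i(t_i)$ are therefore distributed as the responses of $n$ distinct individuals receiving treatments $t_i$. □

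## 4 A least favourable population

A PO model need not be built from stand-ins. We now construct a population in which every schedule nevertheless meets the same kind of obstacle.

A *pattern* is an array $\ell:[n]\times[m]\to[N]\cup\{*\}$ in which no row repeats an element of $[N]$, and no row consists entirely of $*$'s. Let $\kappa(\ell)$ be the probability that the symbols $\ell(1,T_1),\dots,\ell(n,T_n)$ are distinct, with $*$ treated like any other symbol.

**Lemma 2.** *There is a stable model, with finitely many response values, for which $\delta(P)\ge1-\max_\ell\kappa(\ell)$.*

**Proof.** *The model.* Give the individuals labels $L_1,\dots,L_N$ forming a uniformly random permutation of $[N]$. Let $\varphi$ map each label to the treatment of its holder. For each $n$-element set $S$ of labels, let $V_S$ be the vector space over $\mathbb F_2$ with a basis $(e_\chi)$ indexed by the maps $\chi:S\to[m]$. Independently for each $S$, draw *shares* $Z_a^S\in V_S$, $a\in S$, uniformly subject to
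$$\sum_{a\in S}Z^S_a=e_{\varphi|_S}.\tag{1}$$
An individual's response consists of its label and all the shares attached to that label.

Exchangeability is immediate. To check SUTDA for a group $A$, condition on the labels. If $A$ holds all the labels in $S$, the distribution of those shares depends only on treatments in $A$. Otherwise the shares for $S$ held in $A$ are independent and uniform.

*Reduction to one schedule.* Let $E_{\mathbf t}$ be the event that the sample's labels are distinct and that (1) holds for the set $S$ they form. Then $P^n_{\mathbf t}(E_{\mathbf t})=1$. For a given schedule, let $G$ be the set of allocations $\mathbf t$ under which its responses lie in $E_{\mathbf t}$. Since $\|P^n_{\mathbf t}-Q_{\mathbf t}\|\ge1-Q_{\mathbf t}(E_{\mathbf t})$, it suffices to find, for each schedule, a pattern with $q(G)\le\kappa(\ell)$.

*The pattern.* In each row of the schedule, group the cells according to the label they show. In each group choose a *principal* cell with the largest $q_t$. Let $\ell$ record the label in principal cells and $*$ elsewhere.

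Fix distinct labels $a_1,\dots,a_n$, forming a set $S$. Let $B$ be the set of allocations under which each individual $i$ shows label $a_i$, and suppose $B$ is non-empty. It is a product set. Let $\mathbf t^0$ be its member using only principal cells, and let $B_1$ consist of its members differing from $\mathbf t^0$ in at most one place.

For $\mathbf t\in B$, let $v(\mathbf t)$ be the sum of the shares for $S$ shown under $\mathbf t$. Let $\mathbf t^{(i)}\in B_1$ be $\mathbf t^0$ with its $i$th entry replaced by $t_i$. Each summand in $v(\mathbf t)$ depends on a single treatment, so
$$v(\mathbf t)=v(\mathbf t^0)+\sum_{i=1}^n\{v(\mathbf t^{(i)})-v(\mathbf t^0)\}.\tag{2}$$
By the choice of principal cells, every allocation on the right has probability at least $q(\mathbf t)$. By (1), the vectors $v(\mathbf t)$ for $\mathbf t\in G\cap B$ are distinct basis vectors. Comparing dimensions gives, for every $\theta>0$,
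$$\#\{\mathbf t\in G\cap B:q(\mathbf t)\ge\theta\}\le\#\{\mathbf t\in B_1:q(\mathbf t)\ge\theta\}.$$
Integrating over $\theta$ yields $q(G\cap B)\le q(B_1)$. The sets $B$ are disjoint and cover $G$, and every member of a set $B_1$ selects distinct symbols of $\ell$. Summing gives $q(G)\le\kappa(\ell)$. □

**Lemma 3.** *If a pattern uses $u$ elements of $[N]$, and the largest number of $*$'s in a row is $e$, then*
$$\kappa(\ell)\le(1-q_*^2)^{mn-u-e}.$$

**Proof.** Let $C_a$ be the number of individuals selecting symbol $a$. When balls are thrown into bins independently, not necessarily with the same distribution, the bin counts are negatively associated (Dubhashi and Ranjan 1998). In particular,
$$\kappa(\ell)=\Pr(C_a\le1\text{ for all }a)\le\prod_a\Pr(C_a\le1).\tag{3}$$

Fix a symbol $a$ that occurs in $\ell$. List the rows containing it so that its multiplicities are $e_1\ge e_2\ge\dots\ge1$. The events $A_j$ that the $j$th of these rows selects $a$ are independent, with $\Pr(A_j)\ge e_jq_*$.

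Let $p_0$ and $p_1$ be the probabilities that none, and exactly one, of $A_1,\dots,A_j$ occur. Then $\{1-\Pr(A_1)\}p_1\ge\Pr(A_1)p_0$, whence $p_1\ge q_*(p_0+p_1)$. Including $A_{j+1}$ reduces the probability of at most one occurrence by $p_1\Pr(A_{j+1})$. It therefore multiplies that probability by at most
$$1-e_{j+1}q_*^2\le(1-q_*^2)^{e_{j+1}}.$$
Hence $\Pr(C_a\le1)\le(1-q_*^2)^{e_2+e_3+\cdots}$.

Over all symbols, the multiplicities sum to $mn$, and the largest multiplicities $e_1$ sum to $u+e$. The result follows from (3). □

## 5 The threshold

### 5.1 Any number of treatments

**Theorem 1.** *Let $r=m(n-1)+1-N$.*

*(i) If $r\le0$, the sample admits potential outcomes under every stable model.*

*(ii) If $r\ge1$, then*
$$\Delta(N,n)\ge1-(1-q_*^2)^r,\tag{4}$$
*with equality when $r\le(n-1)/2$.*

**Proof.** For (i), give each cell in the first $n-1$ rows its own regular stand-in, and use one further individual for the whole last row. This needs $m(n-1)+1$ individuals, and Lemma 1 applies to every allocation.

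For (ii), every pattern has $u\le N$ and $e\le m-1$, so $mn-u-e\ge r$. Lemmas 2 and 3 give (4).

If $2r\le n-1$, modify the construction in (i). Choose $r$ disjoint pairs among the first $n-1$ rows, and let each pair share its stand-in for a least likely treatment. This uses $N$ individuals. Lemma 1 applies unless both members of some pair receive that treatment, which happens with probability $1-(1-q_*^2)^r$. □

A finite set can be coded by real numbers, so the same worst case occurs for real-valued responses.

**Remark 2.** The threshold is not special to independent assignment. Consider any design that gives each pair of subjects each pair of treatments with positive probability, such as complete randomisation with at least two subjects per arm. When $r\ge1$, there is a stable model that no PO model matches even on the allocations used by that design.

To see this, use the model of Lemma 2 with two-element sets $S$. If a PO model matched it, some schedule would give responses of positive probability under all those allocations. Different rows of that schedule would show disjoint sets of labels. Since $N\le m(n-1)$, two rows would each repeat a label. The four corresponding instances of (1) would then make four distinct basis vectors sum to zero. □

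### 5.2 Two treatments

For a fair coin we can give the answer for every population size below the threshold.

**Theorem 2.** *Let $m=2$, $q_1=q_2=1/2$ and $n\le N\le2n-1$. With $k=N-n+1$,*
$$1-\Delta(N,n)=\begin{cases}(3/4)^{\,n-k}&\text{if }k\ge n/2,\\[2pt]2^{-n/2}(3/2)^k&\text{if }k<n/2\text{ and }n\text{ is even},\\[2pt]2^{-(n-1)/2}(3/2)^{k-1}&\text{if }k<n/2\text{ and }n\text{ is odd}.\end{cases}$$

**Proof.** We first show that $1-\Delta$ is at most the stated value. For $k\ge n/2$ this follows from Theorem 1.

Otherwise, regard a pattern as a multigraph on $N+1$ vertices, with one edge for each row. It has no loops, and $2^n\kappa(\ell)$ counts the ways of choosing an end of each edge without choosing any vertex twice.

If this count is positive, no component has more edges than vertices. So each component is a tree or has exactly one cycle, and there are $N+1-n=k$ trees, counting isolated vertices. A tree with $s$ edges allows $s+1$ choices, one for each omitted vertex. A component with a cycle allows two choices and has $s\ge2$ edges.

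Divide each component's count by $2^{s/2}$. The result is at most $3/2$ for a tree, and at most $1$ otherwise. For odd $s$ these bounds improve to $\sqrt2$ and $1/\sqrt2$. Thus $2^n\kappa(\ell)\le2^{n/2}(3/2)^k$. When $n$ is odd, some component has odd $s$, and so $2^n\kappa(\ell)\le2^{(n+1)/2}(3/2)^{k-1}$. Now apply Lemma 2.

For the reverse inequality, we use Lemma 1 to realise any graph with $n$ edges made up of $k$ stars and some double edges.

- For a double edge, two subjects share both their regular stand-ins.
- For a star, the subjects have their own regular stand-ins for treatment 1, and share one for treatment 2.
- In one of the stars we omit the shared stand-in. Each of its subjects instead uses, irregularly, its own stand-in for treatment 1.

This needs $n+k-1=N$ individuals. Lemma 1 applies to exactly those allocations that choose no vertex twice.

For $k\ge n/2$, take $n-k$ stars with two edges and $2k-n$ with one. For $k<n/2$, take $k$ stars with two edges, shortening one to a single edge if $n$ is odd, and put the remaining edges in double edges. These graphs attain the stated values. □

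## 6 Covariates

Suppose I know the value of a covariate for every individual. This might, for example, be an intention-to-treat variable. Given these values, I accept SUTDA, but impose Condition 2 only for permutations within strata of equal covariate value. A stand-in must now be matched to the subject it represents.

Let stratum $x$ contain $N_x$ individuals, of whom $n_x\ge1$ are in the sample. Define
$$D_x=\max(mn_x-N_x,\,0),\qquad r=\sum_xD_x-\min\Big(m-1,\ \max_xD_x\Big).$$

**Theorem 3.** *In this setting, the sample admits potential outcomes under every model if and only if $r=0$. The worst-case discrepancy is at least $1-(1-q_*^2)^r$, with equality if $2D_x\le n_x$ for every $x$.*

**Proof.** Lemma 1 holds when each stand-in belongs to its subject's stratum. Use a single stand-in for one whole row, in a stratum with largest $D_x$. The remaining shortages total $r$. If $r=0$, all other cells can have their own regular stand-ins. If $2D_x\le n_x$ for all $x$, the shortages can be met by $r$ disjoint pairs within strata, as in Theorem 1.

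For the lower bound, permute the labels in Lemma 2 within strata, and let $E_{\mathbf t}$ also require each label to come from the correct stratum. Replacing a schedule entry that violates this requirement cannot shrink $G$. We may therefore suppose that the pattern respects the strata.

Let it use $u_x$ labels in stratum $x$, so that $mn_x-u_x\ge D_x$. If a row with the maximum number $e$ of $*$'s lies in stratum $x_0$, then also $mn_{x_0}-u_{x_0}\ge e$. The exponent in Lemma 3 is thus at least
$$\sum_{x\ne x_0}D_x+\max(D_{x_0},e)-e=\sum_xD_x-\min(D_{x_0},e)\ge r.\qquad\square$$

So a surplus in one stratum does not offset a shortage in another, and the saving of $m-1$ individuals is available only once in the whole study.

## 7 Responses with few values

The responses in §4 are very elaborate. We now show that the critical fraction $1/m$ does not depend on this, although the abruptness of the transition does. Throughout this section $q_t=1/m$.

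### 7.1 Discrepancy

Let $\Delta_K(N,n)$ be the worst-case discrepancy for responses with $K\ge2$ values. It vanishes when $n/N\le1/m$, by Theorem 1. Write $\gamma_{d,v}$ for the normal distribution on $\mathbb R^d$ with mean $0$ and covariance $vI$.

**Theorem 4.** *Fix $m$ and $K$, and let $n\to\infty$ with $n/N\to f\in(1/m,1)$. Then*
$$\|\gamma_{K-1,\,1-f}-\gamma_{K-1,\,1-1/m}\|\ \le\ \liminf\Delta_K(N,n)\ \le\ \limsup\Delta_K(N,n)\ \le\ K\,\frac{mf-1}{1-f}.$$
*The left-hand side is at least $0.24\,(mf-1)/(m-1)$.*

**Proof.** See Appendix A. □

For fixed $K$, the limiting discrepancy is therefore of exact order $f-1/m$ just beyond the threshold. For fixed $f>1/m$, it tends to 1 as $K\to\infty$. It also tends to 1 as $f\to1$, even for binary responses.

### 7.2 Exact representation

With two treatments, a binary response can already rule out potential outcomes within $O(\sqrt n)$ of the threshold.

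**Theorem 5.** *If $m=2$ and $n\le N\le2n-4\sqrt n$, there is a stable model with binary responses under which the sample admits no potential outcomes.*

**Proof.** Let $x=(2n-N)/(4n)\le1/4$. Define complex weights
$$z_1(1)=\mathrm ix,\qquad z_2(1)=-\mathrm ix,\qquad z_t(0)=1-z_t(1).$$
For both treatments, $|z_t(0)|+|z_t(1)|$ equals $R:=x+\sqrt{1+x^2}$, and $1\le R\le e^x$. Put
$$P_{\mathbf t}(y)=\frac{\prod_{j=1}^N|z_{t_j}(y_j)|+\operatorname{Re}\prod_{j=1}^Nz_{t_j}(y_j)}{R^N+1}.$$
This is non-negative. Summing over $y_j$ replaces the $j$th factors by $R$ and $1$ respectively, whatever $t_j$ may be. So it defines a stable model.

Let $g_1(y)=1-2(1+\mathrm i)y$ and $g_2(y)=1-2(1-\mathrm i)y$, and consider $\Gamma=\prod_{j=1}^ng_{T_j}(Y_j)$. For binary $y,y'$, the average $\{g_1(y)+g_2(y')\}/2$ is one of $\pm1,\pm\mathrm i$. Averaging over the allocation for a fixed schedule, and then over schedules, gives $|\mathrm E\,\Gamma|\le1$ for every PO model.

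Under our model, however,
$$\mathrm E\,\Gamma=\frac{R^N(1-2x/R)^n+\tfrac12(1+2x)^n+\tfrac12(1-2x)^n}{R^N+1}\ge\frac{(1+2x)^n}{4R^N}.$$
Since $\log(1+2x)\ge2x-2x^2$, this is at least
$$\tfrac14\exp\{(2n-N)^2/(8n)\}\ge e^2/4>1.\qquad\square$$

## 8 Comparison with other approaches

### 8.1 Potential outcomes

Richardson and Robins (2023) reformulate Dawid's theory so that it is isomorphic to that of single-world intervention graphs. Their correspondence concerns the regimes of one generic individual. The obstruction studied here lies in the joint behaviour of several individuals, and so does not arise in that comparison. The connexion between potential outcomes without interference and Bell's inequality is discussed by Robins, VanderWeele and Gill (2015).

### 8.2 Hidden variables

In physics, Condition 1 is called *no-signalling*, and a PO model is a *local hidden variable model*. For finite response spaces, Theorem 1(i) is Lemma 4 of Christandl and Toner (2009), who trace the method to Werner. Our Lemma 1 adapts this method; for the conditional draw, compare Terhal, Doherty and Schwab (2003). Shares with a prescribed sum are a standard extension of Example 1 (Barrett and Pironio 2005). To our knowledge, the sharpness of the threshold for all $m$ and $n$, and the exact distances in Theorems 1–3, are new.

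The converse has been studied for quantum models, under the name *persistency of nonlocality* (Brunner and Vértesi 2012). With two settings, Diviánszky et al. (2016) place the proportion of particles that a W state can lose while remaining nonlocal between about $2/5$ and $1/2$. Wieśniak (2021) estimates about $0.48$ for Dicke states. Quantum models form a smaller class than ours, so Theorems 1 and 5 do not settle the corresponding quantum questions.

The lower bound in Theorem 4 borrows the idea behind spin-squeezing witnesses, that hidden variables force a minimum variance on a suitable sum (Tura et al. 2014; Schmied et al. 2016; Wagner et al. 2017). Those witnesses, which bound expectations, already point towards the critical fraction. Theorem 4 gives a total variation separation for a single experiment, together with an upper bound of the same order in $f-1/m$. The inequality $|\mathrm E\,\Gamma|\le1$ in Theorem 5 is of the type introduced by Mermin (1990).

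### 8.3 Finite exchangeability

Diaconis and Freedman (1980) bound the distance of a finitely exchangeable sample from mixtures of independent and identically distributed variables. Christandl and Toner extend this to stable models, with error of order $\min(mK^mn/N,\,mn^2/N)$. Such mixtures are PO models, but these bounds are uninformative for $n/N>1/m$, which is the range of interest here. The padding device in Appendix A is akin to the *sample amplification* of Axelrod et al. (2020).

## 9 Discussion

If I sample at most a fraction $1/m$ of an exchangeable population, replacing SUTVA by SUTDA allows me no new predictions about the experiment. If I sample slightly more, it allows predictions that are almost incompatible with every PO model. With covariates, it is the sampling fraction within each stratum that matters.

Where potential outcomes do exist, they need not describe individual effects. In the construction of §3, the entries in one subject's row are typically responses of different people. The representation thus gives no support to a counterfactual reading of their differences.

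Three questions remain. For $m\ge3$, or for unequal randomisation, we have found $\Delta$ exactly only when $r\le(n-1)/2$. For fixed randomisation probabilities and large $n$, however, it is exponentially close to 1 beyond that range. Next, the slopes of the two bounds in Theorem 4 grow as $\sqrt K$ and $K$, and we do not know the correct order. Finally, for two treatments and binary responses, we have located the least population size guaranteeing potential outcomes only between $2n-4\sqrt n$ and $2n-1$.

## Appendix A Proof of Theorem 4

### A.1 Upper bound

Consider an urn of $M$ balls in at most $K$ colours. Let $H_k$ be the distribution of the colour counts in $k$ draws without replacement, and let $\star$ denote convolution.

**Lemma 4.** *For $0\le k<M$, $\ \|H_k\star H_1-H_{k+1}\|\le K/(M-k)$.*

**Proof.** Let $u_y>0$ be the numbers of balls of the colours present. At a point $h$ in the support of $H_{k+1}$, the likelihood ratio of $H_k\star H_1$ to $H_{k+1}$ is
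$$\Lambda(h)=\sum_y\frac{h_y}{k+1}\,w_y,\qquad w_y=\frac{u_y(M-k)}{M(u_y-h_y+1)}.$$
Using $w\ge2-1/w$, and then the Cauchy–Schwarz inequality $\sum_yh_y^2/u_y\ge(k+1)^2/M$, we get
$$1-\Lambda(h)\le\frac{M}{(k+1)(M-k)}\sum_y\Big(h_y-\frac{h_y^2}{u_y}+\frac{h_y}{u_y}\Big)-1\le\frac{M}{(k+1)(M-k)}\sum_y\frac{h_y}{u_y}.$$
The distance is the expectation of $\max(1-\Lambda,0)$ under $H_{k+1}$, and each $h_y/u_y$ has expectation $(k+1)/M$. □

Let $M=\lfloor N/m\rfloor$, which is less than $n$ for large $n$. Give each treatment $t$ to $M$ different members of the population, and put their responses in an urn $U_t$. Form column $t$ of a schedule from the $M$ balls of $U_t$ and $n-M$ independent draws with replacement from $U_t$, arranged in random order. Doing this independently for each $t$ defines $Q$.

Fix an allocation with arm sizes $n_t\le M$. By stability, $P^n_{\mathbf t}$ results from generating the urns and then drawing $n_t$ balls without replacement from each $U_t$. Under $Q_{\mathbf t}$, arm $t$ instead contains a random number $J_t$ of the added draws, with $\mathrm EJ_t=n_t(n-M)/n$.

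Given the urns and $J_t=j$, the counts in arm $t$ have distribution $H_{n_t-j}\star H_1^{\star j}$. By $j$ applications of Lemma 4, this is within $jK/(M-n_t+1)$ of $H_{n_t}$. In both models the arms are independent given the urns, and each is in random order. Hence
$$\|P^n_{\mathbf t}-Q_{\mathbf t}\|\le\frac{K(n-M)}{M-\max_tn_t+1}.$$
Under the randomisation, $\max_tn_t/N\to f/m<1/m$ in probability. The upper bound follows.

### A.2 Lower bound

**Scores.** Let $d=K-1$ and take responses in $\{0,\dots,d\}$. Fix a small $\lambda>0$. Let $\pi_t$ give probability $p_t=\lambda^{2t}$ to each non-zero value. Let $u(y)\in\mathbb R^d$ be the vector of indicators of the non-zero values, and define
$$\xi_t(y)=p_t^{-1/2}(I-p_t\mathbf 1\mathbf 1^\top)^{-1/2}\{u(y)-p_t\mathbf1\}.$$
Under $\pi_t$ this has mean $0$ and covariance $I$. Under any coupling of $\pi_s$ and $\pi_t$, $s\ne t$, the covariance between two indicators, one from each margin, is at most $\min(p_s,p_t)\le\lambda\sqrt{p_sp_t}$ in absolute value. So, uniformly over couplings,
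$$\mathrm E\,\xi_s\xi_t^\top=O(\lambda)\qquad(s\neq t).\tag{5}$$

**The model.** Fix $b>0$, write $X_j=\xi_{t_j}(y_j)$, and put
$$P_{\mathbf t}(y)=\frac{|\psi|^2}{C_N}\prod_{j=1}^N\pi_{t_j}(y_j),\qquad\psi=\int_{[-b,b]^d}e^{-|s|^2/2}\prod_{j=1}^N\Big(1+\frac{\mathrm i\,s^\top X_j}{\sqrt N}\Big)\,ds.$$
Expand $|\psi|^2$ as a double integral over $s$ and $s'$. Summing over $y_j$ replaces the factors involving $j$ by $1+s^\top s'/N$, whatever $t_j$ may be. Thus the normalising constant $C_N$ does not depend on $\mathbf t$, and the model is stable provided $C_N>0$.

Let $W_k=k^{-1/2}\sum_{j\le k}X_j$. By SUTDA we may suppose that all $N$ treatments are randomised. Consider first the reference distribution that omits the factor $|\psi|^2/C_N$. Under it the $X_j$ are bounded, independent and identically distributed, with mean $0$ and covariance $I$.

Since $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$, the variable $\psi$ is bounded uniformly in $N$. By the law of large numbers, $\psi-g_b(W_N)\to0$ in probability, where
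$$g_b(w)=\prod_{k=1}^d\frac{2\sin(bw_k)}{w_k}.$$
Also, $(W_n,W_N)$ converges to a pair of jointly normal standard vectors with cross-covariance $\sqrt f\,I$. It follows that $C_N$ has a positive limit and that, under the model,
$$W_n\Rightarrow\sqrt f\,U_b+\sqrt{1-f}\,Z.\tag{6}$$
Here $Z$ is standard normal, and $U_b$ is independent of $Z$ with density proportional to $g_b(w)^2e^{-|w|^2/2}$. As $g_b^2$ is a multiple of a product of Fejér kernels, $U_b\to0$ in probability as $b\to\infty$.

**The event.** Fix $\rho>0$. Let $E$ be the event that

- $|W_n|\le\rho$; and
- for each $(t,y)$, the proportion of the sample with treatment $t$ and response $y$ is within $n^{-1/4}$ of $\pi_t(y)/m$.

The second requirement has probability tending to 1 under the reference distribution. The same holds under the model, whose relative density is bounded. So (6) determines the limiting probability of $E$.

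**Potential outcome models.** For each $n$, choose a schedule maximising the probability of $E$. Along any subsequence, pass to a further one on which the empirical distribution of the schedule's rows converges, say to $\nu$.

If for some $t$ the $t$th margin of $\nu$ differs from $\pi_t$, then $\Pr(E)\to0$ by the law of large numbers. Otherwise $W_n$ is a normalised sum of bounded independent vectors, whose covariance tends to
$$\Sigma=\Big(1-\frac1m\Big)I-\frac1{m^2}\sum_{s\ne t}\mathrm E_\nu\,\xi_s\xi_t^\top.$$
By (5), $\Sigma-vI$ is positive semidefinite for some $v=1-1/m-O(\lambda)>0$ that does not depend on $\nu$.

The central limit theorem applies to $W_n-\mathrm EW_n$, and the convergence is uniform over balls of radius $\rho$. By the theorem of Anderson (1955), translating a centred normal distribution cannot increase the probability of a centred ball. Nor, therefore, can adding independent noise. Hence $\limsup\Pr(E)\le\Pr(\sqrt v\,|Z|\le\rho)$. By the choice of schedules, this holds uniformly over PO models.

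**Conclusion.** Comparing with (6), and letting $b\to\infty$ and $\lambda\to0$, gives
$$\liminf\Delta_K(N,n)\ge\Pr\big(\sqrt{1-f}\,|Z|\le\rho\big)-\Pr\big(\sqrt{1-1/m}\,|Z|\le\rho\big).$$
The likelihood ratio of these two normal distributions is monotone in the radius, so the supremum over $\rho$ is their total variation distance.

Finally, let $\theta^2=(1-f)/(1-1/m)$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Looking at one coordinate shows that the distance is at least
$$2\{\Phi(1)-\Phi(\theta)\}\ge\phi(1)(1-\theta^2)\ge0.24\,\frac{mf-1}{m-1}.\qquad\square$$
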